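# On the Exact Price of Anonymity in Networks with Community Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator may add and delete edges arbitrarily before publishing a Stochastic Block Model network, and a seedless attacker holds a correlated auxiliary network. We ask: "How much distortion is needed to protect a typical user?"

We prove that the attacker re-identifies a fraction of the users that is asymptotically at least the precision of the release times its recall. Hence hiding users among $K$ while keeping their edges multiplies the number of edges by exactly $(1+o(1))K$. This holds for $K=o(\log^2 n)$ at logarithmic degree. For degrees above $n^{1/3}\log n$, it holds until the release becomes dense. We also determine, at every density and up to an explicit error term, how many genuine edges a $K$-anonymous release of a given size can contain.

Both converses are attained by overlaying $K$ shifted copies of the network. The overlay permits exact community recovery down to the threshold of the original network.

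## 1. Introduction

Removing names from a social network does not hide its users, because the edges can be matched against another network on the same people. A curator therefore also perturbs the edges, and would like to know how little perturbation is enough.

Cullina, Singhal, Kiyavash and Mittal [1] studied this problem for the Stochastic Block Model (SBM) with logarithmic degree. They found parameters for which the communities can be recovered exactly while about $n^{\alpha}$ users, with $\alpha<1$, remain anonymous. They enlarged this region by subsampling edges, and suggested that stronger guarantees against partial deanonymization may be provable.

Subsampling cannot protect a typical user in that regime. Once the degree of the intersection graph diverges, all but $o(n)$ users can be matched [4, 8]. A stronger guarantee must come from a different sanitizer.

**Contributions.** We determine how far the guarantee can be improved by *any* sanitizer. Let the *precision* $\rho$ be the fraction of published edges that are genuine, and the *recall* $r$ the fraction of genuine edges that are published.

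- We show that an attacker re-identifies a fraction $(1-o(1))\rho r$ of the users, provided $r$ is bounded below and $\rho$ is not too small (Theorem 1). In the regime of [1], the condition is $\rho\gg 1/\log^2 n$. The constant is optimal.
- We give an explicit formula for the largest number of genuine edges in a $K$-anonymous release (Theorems 2 and 3).
- We show that every user can be hidden among $K$ throughout the region of exact community recovery, even from an attacker who knows the entire network (Corollary 2).
- In denser networks, we find the optimal sanitizer that only deletes edges, and the one that makes the fewest edits (Corollaries 3 and 4).

None of the leading terms depends on the fraction of the edges that the attacker knows, as long as it is a positive constant.

The difficulty is that the sanitizer sees the graph and can plant many overlapping, approximate decoy matchings with no group structure. Comparing matchings two at a time loses order $n$ edges per pair, which helps only when $K$ is below the mean degree $\lambda$. We instead sample many matchings and restrict them all to a small random set of vertices. This reaches $K=o(\lambda^2)$.

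Section 2 recalls the SBM, Section 3 discusses earlier work, and Section 4 defines the model. Section 5 proves the converses and the matching achievability result. Section 6 treats community recovery, Section 7 treats denser networks, and Section 8 concludes.

## 2. The Stochastic Block Model

Partition $[n]=\{1,\dots,n\}$ into a fixed number $C$ of communities of equal size. For a vertex pair $f$, let $p_f=p$ if $f$ lies inside a community and $p_f=q$ otherwise. In $SBM(n,p,q)$, each pair $f$ is independently an edge with probability $p_f$.

We assume $q\le p$ and $np=\Omega(\log n)$. The expected degree is $\lambda=\Theta(np)$.

**Remarks.** Exact community recovery is impossible at smaller orders of degree. The regime of [1] is $p=a\log n/n$, $q=b\log n/n$ with constants $a>b>0$. We call it the *logarithmic regime*.

## 3. Related Work

### 3.1 Network De-anonymization

The correlated subsampling model is due to Pedarsani and Grossglauser [2]. Rácz and Sridhar [3] closed the factor-two gap that [1] left for exact matching with two communities. Partial matching of Erdős–Rényi graphs was studied in [4, 5, 6], and Du [7] determined the optimal matched fraction for most parameters. In all of this work the noise is independent across edges.

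Ameen and Hajek [9] allow an adversary to corrupt the edges at a fraction of the vertices. Our sanitizer may alter every neighborhood, and almost all published edges may be fake.

The closest general criterion is that of Vassaux [8]. For an arbitrary correlated pair, it counts as matchable the vertices whose load in the intersection graph exceeds the *self-overlap* of the union graph. This is related to the robust asymmetry of random graphs [10, 11, 12]. Such criteria give no information when the sanitizer itself creates symmetry. Our converses measure how much anonymity that symmetry buys.

### 3.2 Graph Anonymization

Defenses include degree anonymization [13], aggregation of vertices [14], and regeneration from a fitted model. See [15] for the last of these and for a recent survey.

Zou, Chen and Özsu [16] introduced $K$-automorphism, which copies edges until the graph has a cyclic symmetry. Cheng, Fu and Liu [17] introduced the related $K$-isomorphism. Our construction is the edge copying of [16] with a threshold added. Our main contribution is the proof that no other sanitizer does asymptotically better.

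The sampling of matchings in Section 5.2 is in the spirit of Maurey's empirical method [18].

## 4. System Model

### 4.1 Preliminaries

Graphs have vertex set $[n]$ and are identified with their edge sets. We write $H[W]$ for an induced subgraph and $x_+=\max(x,0)$. Logarithms are natural. Implied constants may depend on the fixed parameters of the model, and depend on $\epsilon$ only where we write $O_\epsilon$.

For an integer $K\ge1$, let $M_f\sim\mathrm{Bin}(K,p_f)$. For $0\le h\le\binom n2$, define

$$
\Phi_K(h)=\frac1K\min_{t\ge0}\Big\{th+\sum_{f}\mathbb E(M_f-t)_+\Big\},
$$

where the sum is over all vertex pairs. This function is concave, with $\Phi_K(0)=0$ and $\Phi_K(\binom n2)=n\lambda/2$. Therefore

$$
ph=O(\Phi_K(h)).\tag{1}
$$

### 4.2 Generative Model for Correlated Graphs

We use the model of [1], parametrized by the sensitive graph. Fix $s_1,s_2\in(0,1]$. Let $G\sim SBM(n,p/s_2,q/s_2)$, with $p/s_2$ bounded away from 1. The *auxiliary* graph $G_1$ and the *sensitive* graph $G_2$ keep each edge of $G$ independently with probabilities $s_1$ and $s_2$. Thus $G_2\sim SBM(n,p,q)$.

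Given $G_2$, the edges of $G_1$ are independent. An edge of $G_2$ appears in $G_1$ with probability $s_1$. A non-edge $f$ appears with probability $p'_f=s_1(p_f/s_2-p_f)/(1-p_f)$. Note that $p'_f=O(p)$ and $s_1-p'_f=\Omega(1)$.

A *sanitizer* is any randomized rule that maps $G_2$ and the community labels to a graph $S$ on $[n]$. It does not see $G_1$. Its size, genuine size, precision and recall are

$$
h=\mathbb E|S|,\qquad g=\mathbb E|S\cap G_2|,\qquad \rho=\frac gh,\qquad r=\frac{g}{n\lambda/2}.
$$

### 4.3 Attack Model

The graph $S$ is published under random pseudonyms. As in [1], the attacker knows the community labels in both graphs. We may therefore take the published graph to be $H=\pi^{-1}(S)$, where $\pi$ is an independent, uniform, community-preserving permutation. The user behind pseudonym $y$ is $\pi(y)$.

The attacker sees $(G_1,H)$ and knows the sanitizer, but not its coin flips. The attacker has no seeds and no computational limit.

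The *posterior attack* outputs a permutation $\hat\pi$ drawn from the law of $\pi$ given $(G_1,H)$. The expected fraction of users that it re-identifies is

$$
R=\frac1n\,\mathbb E\sum_{y,x}\mathbb P[\pi(y)=x\mid G_1,H]^2.
$$

A sanitizer is *$K$-anonymous* if $\mathbb P[\pi(y)=x\mid G_1,H]\le1/K$ almost surely, for all $x$ and $y$. In that case no attack re-identifies more than a $1/K$ fraction of the users in expectation.

We will average the attack over the auxiliary graph. Define

$$
\mu(y,x)=\mathbb P[\hat\pi(y)=x\mid G_2,H]=\mathbb E\big[\,\mathbb P[\pi(y)=x\mid G_1,H]\;\big|\;G_2,H\big].
$$

For a $K$-anonymous sanitizer, $\mu\le1/K$. For any sanitizer, Jensen's inequality gives

$$
\mathbb E\sum_{y,x}\mu(y,x)^2\le nR.\tag{2}
$$

## 5. Conditions for Anonymity

The converses have two steps. First, $\hat\pi$ maps about as many published edges into $G_2$ as $\pi$ does, although it is computed from $G_1$. Second, a random matching with small marginals cannot map many edges of any one graph into $G_2$.

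### 5.1 Removing the Auxiliary Graph

**Lemma 1.** *Let $\hat g=\mathbb E|\hat\pi(H)\cap G_2|$.*

*(a) For $0<\epsilon<1$, we have $g\le(1+\epsilon)\hat g+O(\epsilon ph)+O(\epsilon^{-1}n\log n)$.*

*(b) If $\lambda\le\log^2n$ and $h\le n\log^6n$, then $g\le\hat g+o(n\lambda)$.*

*Proof.* The triples $(G_1,H,\pi)$ and $(G_1,H,\hat\pi)$ have the same law. Also, given $G_2$, the graph $G_1$ is independent of $(H,\pi)$. Below, $\phi$ ranges over community-preserving permutations.

(a) Let $H'$ be either the intra-community or the inter-community part of $H$, and let $p'$ be the corresponding value of $p'_f$. Given $(G_2,H)$, the count $Y(\phi)=|\phi(H')\cap G_1|$ is a sum of independent indicators with mean

$$
\bar Y(\phi)=(s_1-p')\,|\phi(H')\cap G_2|+p'|H'|.
$$

Since $\exp(\epsilon)-1\le\epsilon(1+\epsilon)$, the variable $\exp\big(\epsilon[Y(\phi)-(1+\epsilon)\bar Y(\phi)]\big)$ has mean at most 1. Summing over $\phi$ and applying Jensen's inequality gives

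$$
\mathbb E\max_\phi\,[Y(\phi)-(1+\epsilon)\bar Y(\phi)]\le\epsilon^{-1}n\log n.
$$

Hence

$$
\mathbb E\bar Y(\pi)=\mathbb EY(\pi)=\mathbb EY(\hat\pi)\le(1+\epsilon)\,\mathbb E\bar Y(\hat\pi)+\epsilon^{-1}n\log n.
$$

Subtract $p'\,\mathbb E|H'|$, divide by $s_1-p'$, and add the inequalities for the two parts of $H$.

(b) With probability $1-o(1)$, all of the following hold:

- $|H|\le n\log^7n$ and $|G_2|\le n\lambda$;
- $G_2$ has maximum degree at most $\log^3n$;
- every set of $j\le\log n$ vertices spans at most $2j$ edges of $G_2$.

The first two follow from the Markov and Chernoff bounds. The third fails with probability at most $\sum_{j\le\log n} n^j(j^2p)^{2j}=o(1)$. Fix such a pair $(G_2,H)$ and split $\phi(H)$ into three parts.

The first part is $\phi(H)\setminus G_2$. The probability that it contains at least $2n$ edges of $G_1$ for some $\phi$ is at most $n!\,(O(p)|H|)^{2n}/(2n)!=o(1)$.

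The second part consists of the components of $\phi(H)\cap G_2$ with at most $\log n$ vertices. It has at most $2n$ edges.

The third part, $J_\phi$, consists of the other components. It is determined by a spanning forest of $\phi^{-1}(J_\phi)$ and the values of $\phi$ on that forest.

- The forest is a set of at most $n$ edges of $H$, so it has at most $(3\log^7n)^n$ choices.
- The images of the roots have at most $n^{n/\log n}$ choices.
- Each other vertex has at most $\log^3n$ possible images, given the image of its parent.

So there are $\exp(O(n\log\log n))$ possible graphs $J_\phi$. By Hoeffding's inequality, each violates $|J_\phi\cap G_1|\le s_1|J_\phi|+n\lambda^{3/4}$ with probability at most $\exp(-2n\sqrt\lambda)$. As $\lambda=\Omega(\log n)$, a union bound applies.

Thus, with probability $1-o(1)$, every $\phi$ satisfies

$$
|\phi(H)\cap G_1|\le s_1|\phi(H)\cap G_2|+4n+n\lambda^{3/4}.
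$$

By Cauchy–Schwarz, the expectation of $|G_1|$ on the failure event is $o(n\lambda)$. Therefore

$$
s_1g\le\mathbb E|\pi(H)\cap G_1|=\mathbb E|\hat\pi(H)\cap G_1|\le s_1\hat g+o(n\lambda).\qquad\square
$$

### 5.2 Matchings with Small Marginals

Fix $G_2$. A random community-preserving partial injection $\phi$ of $[n]$ is *$K$-diffuse* if $\mathbb P[\phi(y)=x]\le1/K$ for all $x,y$. For a pair $f=\{y,y'\}$, put

$$
w(f)=\mathbb P[\phi(f)\in G_2],\qquad w^*(f)=\max_{(x,x'):\,\{x,x'\}\in G_2}\mathbb P[\phi(y)=x,\ \phi(y')=x'].
$$

An event involving an undefined value is false, and an empty maximum is zero.

We need a bound on $\sum_{f\in H}w(f)$ that holds even when $H$ and the law of $\phi$ depend on $G_2$. To get one, we replace that law by an object small enough for a union bound. Fix $0<\epsilon<1/10$ and set

$$
A=\lceil4/\epsilon^3\rceil,\qquad \ell=AK,\qquad \beta=(1+\epsilon)A,\qquad \delta=\frac{\epsilon}{5A\sqrt K}.
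$$

A *table* has rows indexed by a set $W\subseteq[n]$ and has $\ell$ columns. Each entry is blank or is a vertex in the community of its row. No vertex occurs more than $\beta$ times in a row. There are at most $n^m(n+1)^{m\ell}\le n^{2m\ell}$ tables with $m$ rows.

A pair of rows $f$ *reads* a vertex pair $e$ in column $i$ if its two entries in that column are the two endpoints of $e$. Call $e$ *clean* if exactly one pair of rows reads it, and always in the same orientation.

For clean $e$, let $c(f,e)$ be the number of columns in which $f$ reads $e$. Otherwise let $c(f,e)=0$. Then

$$
c(f,e)\le\beta,\qquad \sum_ec(f,e)\le\ell\le\beta K.\tag{3}
$$

Finally, put

$$
X_f=\sum_{e\in G_2}c(f,e),\qquad N_f=|\{e\in G_2:c(f,e)>0\}|,
$$

and let $\eta$ be the largest number of edges of $G_2$ spanned by at most $\ell$ vertices.

**Lemma 2.** *Fix $G_2$ and a graph $H$. Let $\phi_1,\dots,\phi_\ell$ be independent copies of a $K$-diffuse map. Form a random table in three steps:*

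1. *Write $\phi_i(y)$ in row $y$ and column $i$, leaving undefined values blank.*
2. *In each row, blank every vertex that occurs more than $\beta$ times.*
3. *Keep each row independently with probability $\delta$, and let $W$ be the set of kept rows.*

*Then*

$$
(1-3\epsilon)\sum_{f\in H}w(f)\le\frac1{\ell\delta^2}\,\mathbb E\sum_{f\in H[W]}X_f+\frac{2\beta\eta n}{\ell}.
$$

*Proof.* Fix $f=\{y,y'\}\in H$ and a column $i$. The event that $f\subseteq W$ and $\phi_i(f)\in G_2$ has probability $\delta^2w(f)$. Condition on this event and on $\phi_i$, and let $e=\phi_i(f)$.

The number of other columns with entry $\phi_i(y)$ in row $y$ is binomial, with mean and variance at most $A$. By Chebyshev's inequality, this entry is blanked with probability at most $A/(\epsilon A-1)^2\le\epsilon$. The same holds for $y'$.

Suppose a pair $f'\ne f$ of kept rows reads $e$ in column $j$. Then $j\neq i$ and $f'=\phi_j^{-1}(e)$. The probability that $\phi_j^{-1}(e)$ is a kept pair disjoint from $f$ is at most $\delta^2$. It meets $f$ with probability at most $4/K$, and its other row is then kept with probability $\delta$. Summing over $j$, such an $f'$ exists with probability at most $\ell\delta^2+4A\delta\le\epsilon$.

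So with conditional probability at least $1-3\epsilon$, the pair $f$ reads $e$ in column $i$ and no other pair reads $e$. Column $i$ then contributes 1 to $X_f$, unless $f$ also reads $e$ in the opposite orientation.

Call $(f,i)$ *reversed* if, after step 2, $f$ reads an edge of $G_2$ in column $i$ and reads the same edge in the opposite orientation in another column. Both endpoints of that edge then occur in row $y$. Hence $(f,i)$ is determined by:

- the row $y$;
- an oriented edge $(x,x')$ of $G_2$ among the entries of that row;
- a column $i$ in which that row has entry $x$.

Indeed, $y'=\phi_i^{-1}(x')$. There are therefore at most $n\cdot2\eta\cdot\beta$ reversed pairs $(f,i)$, and each survives step 3 with probability $\delta^2$. Thus

$$
\mathbb E\sum_{f\in H[W]}X_f\ge(1-3\epsilon)\,\ell\delta^2\sum_{f\in H}w(f)-2\beta\eta n\delta^2.\qquad\square
$$

We use the following inequality for self-bounding functions [19, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables $\xi_e$. Suppose there are functions $Z_e$, not depending on $\xi_e$, with $0\le Z-Z_e\le1$ and $\sum_e(Z-Z_e)\le Z$. Then $\log\mathbb E\exp(\theta Z)\le(\exp(\theta)-1)\,\mathbb EZ$ for $\theta\ge0$. Taking $\theta=\epsilon$ gives

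$$
\mathbb P[Z\ge(1+\epsilon)\mathbb EZ+v]\le\exp(-\epsilon v).\tag{4}
$$

**Lemma 3.** *Let $z=z(n)>1$. With probability $1-O(1/n)$ over $G_2$,*

$$
\eta\le\frac{z\ell^2p+2\ell\log n}{\log z},\tag{5}
$$

*and every table satisfies the following, where $m=|W|$. For all $F\subseteq\binom W2$ and $t\ge0$,*

$$
\frac1\beta\sum_{f\in F}X_f\le(1+\epsilon)\Big[t|F|+\sum_{f\subseteq W}\mathbb E(M_f-t)_+\Big]+\frac{3m\ell\log n}{\epsilon}.\tag{6}
$$

*If $z\ell p\le1$, then also*

$$
\sum_{f\subseteq W}(N_f-1)_+\le\frac{\binom m2z\ell^2p^2+3m\ell\log n}{\log z}.\tag{7}
$$

*Proof.* The number $Y$ of edges in a fixed set of $\min(\ell,n)$ vertices satisfies $\mathbb Ez^Y\le\exp(z\ell^2p)$. Markov's inequality and a union bound over at most $n^\ell$ sets give (5).

Now fix a table with $m\ge1$ rows, and let $\xi_e$ be the indicator of $e\in G_2$. For $k\le\binom m2$, let

$$
Z=\max_{|F|=k}\ \frac1\beta\sum_{f\in F}X_f.
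$$

Each $e$ has $c(f,e)>0$ for at most one $f$. So, by (3), $Z$ is a maximum of linear forms in the $\xi_e$ with coefficients in $[0,1]$. Let $Z_e$ be its value when $\xi_e$ is set to zero. Then $Z-Z_e$ lies between zero and the contribution of $e$ to a fixed maximizing form. Hence $Z$ is self-bounding.

By (3), the vector $(c(f,e)/\beta)_e$ has entries in $[0,1]$ and sum at most the integer $K$. It is therefore a convex combination of zero-one vectors with at most $K$ ones. Every pair read by $f$ is an edge with probability $p_f$. Since $(x-t)_+$ is convex and nondecreasing in $x$,

$$
\mathbb EZ\le tk+\sum_{f\subseteq W}\mathbb E(X_f/\beta-t)_+\le tk+\sum_{f\subseteq W}\mathbb E(M_f-t)_+\qquad\text{for all }t\ge0.
$$

By (4), inequality (6) fails for this table and this $k$ with probability at most $n^{-3m\ell}$.

The variables $N_f$ depend on disjoint sets of the $\xi_e$, so they are independent. If $z\ell p\le1$, then

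$$
\mathbb Ez^{(N_f-1)_+}\le1+\sum_{j\ge2}z^{j-1}\frac{(\ell p)^j}{j!}\le\exp(z\ell^2p^2).
$$

By Markov's inequality, (7) fails for this table with probability at most $n^{-3m\ell}$.

Summing over $k$ and over all tables gives $\sum_{m\ge1}O(n^2)\,n^{-m\ell}=O(1/n)$. $\square$

**Lemma 4.** *With probability $1-O(1/n)$ over $G_2$, every graph $H$ and every $K$-diffuse map satisfy*

$$
\sum_{f\in H}w(f)\le(1+O(\epsilon))\,\Phi_K(|H|)+O_\epsilon\big(n\sqrt K\log n+nKp\big).\tag{8}
$$

*If $Kp\to0$, they also satisfy*

$$
(1-3\epsilon)\sum_{f\in H}w(f)\le\sum_{f\in H}w^*(f)+\sqrt{\frac{|H||G_2|}{\ell}}+O_\epsilon\Big(\frac{n\sqrt K\log n}{\log(1/(Kp))}+n\lambda\sqrt{Kp}\Big).\tag{9}
$$

*Proof.* We apply the bounds of Lemma 3 to the random table of Lemma 2. That table has $\mathbb Em=\delta n$ and contains each pair of rows with probability $\delta^2$.

For (8), take $z=2$ and $F=H[W]$. Averaging (6) over the table gives

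$$
\frac1{\ell\delta^2}\,\mathbb E\sum_{f\in H[W]}X_f\le\frac{(1+\epsilon)^2}K\Big[t|H|+\sum_f\mathbb E(M_f-t)_+\Big]+\frac{3\beta n\log n}{\epsilon\delta}.
$$

By (5), $2\beta\eta n/\ell=O_\epsilon(nKp+n\log n)$. Minimizing over $t$ proves (8).

For (9), take $z=(Kp)^{-1/2}$, so that $z\ell p=A\sqrt{Kp}\le1$ for large $n$. For $f=\{y,y'\}$ and an oriented edge $(x,x')$ of $G_2$, count the columns $i$ with $\phi_i(y)=x$ and $\phi_i(y')=x'$. Let $c^*(f)$ be the largest of these counts. It is independent of $W$, and for $f\subseteq W$,

$$
X_f\le c^*(f)+\beta(N_f-1)_+.
$$

The counts have means at most $\ell w^*(f)$, and their variances sum to at most $\ell w(f)$. Bounding the largest deviation by the Euclidean norm of all the deviations gives

$$
\mathbb Ec^*(f)\le\ell w^*(f)+\sqrt{\ell w(f)}.
$$

Together with (7), this yields

$$
\frac1{\ell\delta^2}\,\mathbb E\sum_{f\in H[W]}X_f\le\sum_{f\in H}\Big(w^*(f)+\sqrt{w(f)/\ell}\Big)+\frac{\beta}{\log z}\Big(n^2z\ell p^2+\frac{3n\log n}\delta\Big).
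$$

Since $\sum_fw(f)\le|G_2|$, the square roots sum to at most $\sqrt{|H||G_2|/\ell}$. By (5), $2\beta\eta n/\ell=O_\epsilon(n\log n/\log z)$. Lemma 2 now gives (9). $\square$

### 5.3 Converses

**Theorem 1 (Precision–Recall Converse).** *Consider any sequence of sanitizers with $r=\Omega(1)$,*

$$
\frac\rho p\to\infty,\qquad\text{and}\qquad\frac{\lambda\sqrt\rho\,\log(\rho/p)}{\log n}\to\infty.\tag{10}
$$

*Then the posterior attack re-identifies an expected fraction*

$$
R\ge(1-o(1))\,\rho r.
$$

In the logarithmic regime, (10) is equivalent to $\rho\log^2n\to\infty$. If $\lambda\ge n^{1/3}\log n$, it holds whenever $r=\Omega(1)$ and $h=o(n^2)$.

*Proof.* We may assume $R\le\rho r$. Since $\log(\rho/p)\le\log n$, condition (10) gives $1/\rho=o(\lambda^2)$. So $h=g/\rho\le n\lambda^3$ for large $n$. Also $ph=o(g)$. Apply Lemma 1(b) when $\lambda\le\log^2n$, and Lemma 1(a) with its parameter equal to $(\log n)^{-1/2}$ otherwise. In both cases

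$$
\hat g\ge g-o(n\lambda).
$$

Fix $0<\epsilon<1/10$ and let $K=\lceil\epsilon/\rho\rceil$. Either $K=1$ or $K\le2\epsilon/\rho$. In particular $K\le1/\rho$. By (10), $Kp\to0$ and the last term of (9) is $o(n\lambda)$.

Given $(G_2,H)$, obtain $\phi$ from $\hat\pi$ by leaving $y$ undefined whenever $\mu(y,\hat\pi(y))>1/K$. The conditional law of $\phi$ is $K$-diffuse. If $K=1$, no value is undefined. Otherwise, by (2), the expected number of undefined values is at most $KnR\le2\epsilon n$.

Write $\deg x$ for the degree of $x$ in $G_2$, and let $D=\sum_x(\deg x-\lambda)_+$. Then $\mathbb ED\le n\sqrt\lambda$, and any $j$ vertices touch at most $j\lambda+D$ edges of $G_2$. Hence

$$
\mathbb E\sum_{f\in H}w(f)\ge g-2\epsilon n\lambda-o(n\lambda).\tag{11}
$$

We now bound the right side of (9). With probabilities conditional on $(G_2,H)$,

$$
\begin{aligned}
2\sum_fw^*(f)^2&\le\sum_{y,x}\ \sum_{x':\{x,x'\}\in G_2}\ \sum_{y'}\mathbb P[\phi(y)=x,\ \phi(y')=x']^2\\
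&\le\sum_{y,x}\mathbb P[\phi(y)=x]^2\deg x\\
&\le\lambda\sum_{y,x}\mu(y,x)^2+\frac DK.
\end{aligned}
$$

The second line holds because the events $\phi(y')=x'$ are disjoint for different $y'$. The third uses $\sum_y\mathbb P[\phi(y)=x]^2\le1/K$.

By Cauchy–Schwarz, (2) and $h/K\le g/\epsilon$,

$$
\mathbb E\sum_{f\in H}w^*(f)\le\sqrt{\frac h2\Big(n\lambda R+\frac{n\sqrt\lambda}K\Big)}\le g\sqrt{\frac R{\rho r}}+o(n\lambda).
$$

Since $\ell\ge4/(\epsilon^2\rho)$, we also have

$$
\mathbb E\sqrt{|H||G_2|/\ell}\le\sqrt{hn\lambda/(2\ell)}\le\epsilon n\lambda.
$$

Take expectations in (9) and use (11). The failure event of Lemma 4 contributes $O(n)$, so

$$
g\le g\sqrt{\frac R{\rho r}}+O(\epsilon n\lambda)+o(n\lambda).
$$

Finally, $g=\Omega(n\lambda)$ and $\epsilon$ is arbitrary. $\square$

The second converse assumes the stronger notion of privacy, but places no condition on precision or recall.

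**Theorem 2 ($K$-Anonymity Converse).** *For every fixed $\epsilon>0$ and every $K=K(n)$, each $K$-anonymous sanitizer satisfies*

$$
g\le(1+\epsilon)\,\Phi_K(h)+O_\epsilon\big(n\sqrt K\log n+nKp\big).
$$

*Proof.* Given $(G_2,H)$, the law of $\hat\pi$ is $K$-diffuse, and for this law $\hat g=\mathbb E\sum_{f\in H}w(f)$. Take expectations in (8). Concavity gives $\mathbb E\Phi_K(|H|)\le\Phi_K(h)$, and the failure event contributes $O(n)$. Now apply Lemma 1(a) and (1), and rescale $\epsilon$. $\square$

### 5.4 Achievability

From now on, assume that $K$ divides $n/C$. Fix a community-preserving permutation $\sigma$ whose cycles all have length $K$.

Any sanitizer whose output always satisfies $\sigma(S)=S$ is $K$-anonymous. Indeed, given $(G_1,S)$, replacing $\pi$ by $\sigma\circ\pi$ preserves its law and leaves $H$ unchanged. The posterior of $\pi(y)$ is therefore constant on each cycle of $\sigma$.

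**Theorem 3.** *For every $h_0\le\binom n2$, there is a $K$-anonymous sanitizer with $h\le h_0$ and $g\ge(1-O(1/n))\,\Phi_K(h_0)$.*

*Proof.* The orbit of a vertex pair under $\sigma$ has size $K$, unless $K$ is even and the pair is $\{x,\sigma^{K/2}(x)\}$. These exceptional pairs form an $O(1/n)$ fraction of the intra-community pairs, and we never publish them. For any other pair $f$, the number of edges of $G_2$ in its orbit is distributed as $M_f$.

Choose an integer $t\ge0$ and $\gamma\in[0,1]$ such that

$$
\sum_f\big(\mathbb P[M_f>t]+\gamma\,\mathbb P[M_f=t]\big)=h_0.
$$

Publish an entire orbit if it contains more than $t$ edges of $G_2$. Publish it with probability $\gamma$ if it contains exactly $t$. Then $\sigma(S)=S$ and $h\le h_0$.

Given that its orbit contains $j$ edges, $f$ is an edge with probability $j/K$. So a non-exceptional pair contributes

$$
\frac1K\,\mathbb E\big[M_f(\mathbf 1\{M_f>t\}+\gamma\mathbf 1\{M_f=t\})\big]
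$$

to $g$. Summed over all pairs, this expression equals $\frac1K\big[th_0+\sum_f\mathbb E(M_f-t)_+\big]\ge\Phi_K(h_0)$. Omitting the exceptional pairs costs a factor $1-O(1/n)$. $\square$

Thus the optimal genuine size is $(1+o(1))\Phi_K(h_0)$ whenever this quantity dominates $n\sqrt K\log n+nKp$.

Theorem 1 is attained by the *full overlay*

$$
S=G_2\cup\sigma(G_2)\cup\dots\cup\sigma^{K-1}(G_2).
$$

It has $r=1$ and $R\le1/K\le\rho$. For any other constant recall $r$, publish the full overlay with probability $r$ and the empty graph otherwise. The precision is unchanged, and $R\le r/K+C/n\le(1+o(1))\rho r$ when $K=o(n)$.

**Corollary 1.** *Suppose $Kp\to0$ and $\sqrt K\log n=o\big(\lambda\log(1/(Kp))\big)$. Among sanitizers with $r\to1$ and $R\le1/K$, the least possible size is*

$$
h=(1+o(1))\,K\,\mathbb E|G_2|.
$$

*This covers all $K=o(\log^2n)$ in the logarithmic regime, and all $K=o(1/p)$ when $\lambda\ge n^{1/3}\log n$.*

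*Proof.* The full overlay has $h\le K\,\mathbb E|G_2|$. Any sanitizer of at most this size has $\rho\ge r/K$, so (10) holds. Theorem 1 then gives $1/K\ge(1-o(1))\,\mathbb E|G_2|/h$. $\square$

## 6. Community Recovery

We now show that the optimal release still supports the analysis considered in [1]. We use a result of Hajek, Wu and Xu.

**Theorem 4 ([20]).** *Fix $C\ge2$ and $a>b>0$ with $\sqrt a-\sqrt b>\sqrt C$. A polynomial-time algorithm exactly recovers the communities of $SBM(n,a\log n/n,b\log n/n)$ with probability $1-o(1)$.*

Call the preimages under $\pi$ of the cycles of $\sigma$ the *groups*. They are unchanged when $\pi$ is replaced by $\sigma\circ\pi$, so publishing the partition into groups preserves $K$-anonymity. Extra published data cannot evade the converses, because the attacker may ignore it.

**Corollary 2.** *In the logarithmic regime, let $\sqrt a-\sqrt b>\sqrt C$ and $K=o(n/\log n)$. For every $s_1\le1$, the full overlay, published with its groups, is $K$-anonymous. Its communities can be recovered exactly in polynomial time with probability $1-o(1)$.*

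*Proof.* Choose a uniformly random representative from each group. Distinct pairs of representatives correspond to distinct orbits of size $K$. With $n'=n/K\to\infty$, the representatives therefore induce an $SBM(n',\tilde p,\tilde q)$, where

$$
\tilde p=1-(1-p)^K=(a+o(1))\frac{\log n}{n'},\qquad \tilde q=1-(1-q)^K=(b+o(1))\frac{\log n}{n'}.
$$

Fix $a'<a$ and $b'>b$ with $\sqrt{a'}-\sqrt{b'}>\sqrt C$. Put

$$
\kappa=\frac{(a'-b')\log n'}{n'(\tilde p-\tilde q)},\qquad \kappa_0=\frac{b'\log n'}{n'}-\kappa\tilde q.
$$

For large $n$ we have $0\le\kappa_0\le\kappa+\kappa_0\le1$. Keep each edge with probability $\kappa+\kappa_0$ and add each non-edge with probability $\kappa_0$. The result is exactly $SBM(n',a'\log n'/n',b'\log n'/n')$. Apply Theorem 4 and give each group the label of its representative. $\square$

By Theorem 4, the curator can also learn the labels needed for the overlay from $G_2$ itself.

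For comparison, the subsampling guarantee of [1] for two communities requires

$$
\Big(\frac{a-b}{a+b}\Big)^2+(1-s_1)^2>1,
$$

and it protects a vanishing fraction of the users. Corollary 2 removes this condition and protects every user. Corollary 1 shows that, for $K=o(\log^2n)$, the fake edges it uses are unavoidable at full recall.

## 7. Denser Networks

In denser networks an orbit may contain several edges, and thresholding becomes useful. We give two consequences of Theorem 2 for fixed $K$.

**Corollary 3.** *Suppose $np^K/\log n\to\infty$. Among $K$-anonymous sanitizers that only delete edges, the largest possible size is*

$$
h=(1+o(1))\binom n2\,\frac{p^K+(C-1)q^K}{C}.
$$

*If instead $np^K=O(\log n)$, every such sanitizer has $h=O(n\log n)$.*

*Proof.* Here $g=h$. Taking $t=K-1$ gives

$$
\Phi_K(h)\le\frac{K-1}Kh+\frac1K\sum_fp_f^K.
$$

For small $\epsilon$, Theorem 2 yields $h\le(1+O(K\epsilon))\sum_fp_f^K+O_\epsilon(n\log n)$. This proves both upper bounds. The intersection $\bigcap_{j<K}\sigma^j(G_2)$ is $\sigma$-invariant and has expected size at least $\sum_fp_f^K$. $\square$

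**Corollary 4.** *Suppose $p=\Omega(1)$. The least expected number of edits made by a $K$-anonymous sanitizer is*

$$
\frac1K\sum_f\mathbb E\min(M_f,K-M_f)+o(n^2).
$$

*It is attained by a majority vote in each orbit of $\sigma$.*

*Proof.* The expected number of edits is $\mathbb E|G_2|+h-2g$. By Theorem 2 with $t=K/2$, this is at least

$$
\frac1K\sum_f\mathbb E\big[M_f-2(M_f-K/2)_+\big]-o(n^2),
$$

which is the stated quantity. A majority vote makes $\min(j,K-j)$ edits in an orbit of size $K$ containing $j$ edges. The exceptional orbits contribute $O(n)$. $\square$

## 8. Conclusion

We determined the cost of extending the guarantee of [1] from a few users to all of them. In the ranges above, no method of adding and deleting edges is asymptotically better than a thresholded overlay of shifted copies. In sparse networks, the fraction of users re-identified is at least the precision times the recall, even if the attacker knows only a small constant fraction of the edges.

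Two limitations remain. First, our attack is not efficient, so the converses do not exclude cheaper protection against polynomial-time attackers.

Second, the exact cost in sparse networks is proved only for $K=o(\lambda^2)$. In the logarithmic regime, Theorem 1 shows that $n^\alpha$-anonymity at constant recall needs $\Omega(n\log^3n)$ edges, whereas the overlay uses order $n^{1+\alpha}\log n$. We conjecture that the overlay remains optimal there.
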